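\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On Functions of Isotropic Full-Rank Markov Random Fields and Quantum Isomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
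We determine when two functions of Markov random fields (MRFs) on $\Z^d$ have the same distribution. We assume finite alphabets and homogeneous nearest-neighbor potentials that are positive, symmetric, and of full rank. The distributions agree on all finite regions if and only if, after independent unobserved fields are adjoined, the two models are isomorphic ($d\ge3$) or quantum isomorphic ($d=2$). For stationary fields on the whole lattice, the same characterization holds at every temperature, with a rescaling of the potentials in place of the unobserved fields. Here we require that some output symbol has a single preimage in both models, or that both models satisfy an algebraic condition. For non-constant functions, this condition holds for Potts potentials and for almost every potential. As a consequence, equality in distribution is undecidable for a family of binary functions of weakly coupled MRFs on $\Z^2$, while for the same family on $\Z^3$ it is graph isomorphism.
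\end{abstract}

\section{Introduction}

Two questions about functions of Markov chains go back to the 1950s. One is \emph{lumpability}: When is the function again a Markov chain? The other, due to Blackwell and Koopmans~\cite{BK}, is \emph{equivalence}: When do functions of two different chains have the same distribution? Equivalence of chains is a matter of linear algebra, and the chains that produce a given output typically form a continuum~\cite{Gilbert,IAK}.

Geiger and Al-Bashabsheh~\cite{GA} studied coordinate-wise functions $Y=g(X)$ of a Markov random field (MRF) $X$. They gave conditions under which $Y$ is a MRF on the same graph, and conditions under which $Y$ retains all information in $X$. For a positive field and a non-injective function, the realization of $X$ can never be recovered from that of $Y$. One may still hope to recover the \emph{model} of $X$ from the distribution of $Y$, which is what is needed to fit a MRF to a quantized image. This is the equivalence problem for fields.

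In this work, we treat it on $\Z^d$ for positive, symmetric, full-rank nearest-neighbor potentials. The answer depends on the dimension. Up to modifications that obviously leave $Y$ unchanged, equivalent models differ only by a relabeling of symbols if $d\ge3$. If $d=2$, they differ by a \emph{quantum} relabeling, in which the zeros and ones of a permutation matrix are replaced by projections that need not commute. All random variables involved are classical and finite-valued. Nevertheless, quantum relabelings cannot be avoided, and they make the planar problem undecidable.

We prove this characterization without further assumptions when $Y$ is observed on all finite regions. When only one stationary field on the infinite lattice is observed, we prove it under either of two hypotheses: Some output symbol has a single preimage in both models, or both models are \emph{detachable}. For every non-constant $g$, Potts models and almost all other models are detachable.

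Section~\ref{sec:notation} fixes notation, Section~\ref{sec:problem} states the problems, and Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:finite} and~\ref{sec:stationary} contain the results for finite regions and for stationary fields. The proofs are collected in Section~\ref{sec:proofs}.

\section{Notation and Preliminaries}\label{sec:notation}

We fix a dimension $d\ge2$ and a finite output alphabet $\cY$. We write $\ind[\cdot]$ for an indicator, $I$ for the identity matrix, and $J$ for the all-ones matrix. Vectors and matrices are called positive if all their entries are.

\begin{defin}\label{def:lumping}
A \emph{lumping} $L=(A,\psi,g)$ on a finite alphabet $\cX$ consists of a positive, symmetric, and invertible $\cX\times\cX$ matrix $A$, a positive function $\psi$ on $\cX$, and a function $g{:}\ \cX\to\cY$.
\end{defin}

We apply $g$ coordinate-wise, and we mark all objects belonging to a second lumping $L'$ with a prime. On a finite graph $\cG$, the potentials $A$ and $\psi$ define a MRF $X$. The probability mass function (PMF) of $Y=g(X)$ is $Z_\cG(y)/Z_\cG$, where
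\begin{equation}
Z_\cG(y):=\sum_{x\in g^{-1}(y)}\ \prod_{i}\psi(x_i)\prod_{\{i,j\}}A(x_i,x_j),
\end{equation}
the products run over vertices and edges, and $Z_\cG:=\sum_yZ_\cG(y)$. A \emph{region} is a finite set $S\subset\Z^d$ with all nearest-neighbor edges between its points. Its outer boundary is $\partial S$.

A field $X$ on $\Z^d$ is a \emph{Gibbs field} of $L$ if, for every region $S$, the conditional PMF of $X_S$ given $X_{S^c}$ is proportional to the product of $\psi$ over $S$ and of $A$ over the edges meeting $S$. Stationary Gibbs fields exist, but need not be unique. A \emph{rescaling} of $L$ replaces the potentials by
\begin{equation}\label{eq:rescale}
\frac{A(x,z)}{u(x)u(z)}\quad\text{and}\quad c\,\psi(x)u(x)^{2d}
\end{equation}
for a positive vector $u$ and a constant $c>0$. It does not change the Gibbs fields.

\begin{lem}[Variational Principle~{\cite[Ch.~15]{Georgii}}]\label{lem:VP}
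Among the laws invariant under $\Z^d$, or under $\Z^{d-1}\times2\Z$, the Gibbs fields of $L$ are exactly the maximizers of $\Phi$, the entropy per site plus the expected logarithm of the potentials per site. The functional $\Phi$ is upper semicontinuous, and its maximum is $\lim_n n^{-d}\log Z_{\Lambda_n}$, where $\Lambda_n:=\{1,\dots,n\}^d$.
\end{lem}

(The case of the subgroup follows by grouping sites in pairs.)

A \emph{quantum permutation} is a square matrix whose entries are self-adjoint projections in a nonzero unital $C^*$-algebra, and whose rows and columns sum to $1$. Such a matrix is unitary, and distinct entries in one row or column have product zero. With scalar entries it is a permutation matrix. Two graphs with adjacency matrices $B$ and $B'$ are \emph{quantum isomorphic} if $UB=B'U$ for a quantum permutation $U$~\cite{Atserias,LMR}.

Consider a finite list of real functions on a finite set, together with a real symmetric matrix $K$ indexed by this set. A \emph{planar instance} is a planar multigraph with a product of listed functions at each vertex and with $K$ on each edge. Its value is the sum, over all assignments of elements to the vertices, of the product of these factors.

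\begin{lem}[Cai--Young~{\cite[Th.~1]{CY}}]\label{lem:CY}
Two lists $(f_1,\dots,f_m,K)$ and $(f_1',\dots,f_m',K')$ on sets of equal size give the same value to every planar instance if and only if (iff) there is a quantum permutation $W$ with $WK=K'W$ and $W\diag(f_t)=\diag(f_t')W$ for all $t$.
\end{lem}

\section{Problem Statement and Motivating Examples}\label{sec:problem}

\begin{problem}[Equivalence on Regions]\label{prob:finite}
Characterize the pairs $L,L'$ for which $Y$ and $Y'$ have the same PMF on every region. We call such lumpings \emph{equivalent on regions}.
\end{problem}

\begin{problem}[Stationary Equivalence]\label{prob:stationary}
Characterize the pairs $L,L'$ that have stationary Gibbs fields $X,X'$ for which $g(X)$ and $g'(X')$ have the same law. We call such lumpings \emph{stationarily equivalent}.
\end{problem}

In Problem~\ref{prob:finite} the observer may choose the shape of the graph. In Problem~\ref{prob:stationary} there is a single distribution, in which every observed site interacts with an infinite hidden environment.

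\begin{example}[Markov Chains]
Suppose for this example that $d=1$ and $\psi\equiv1$. Let $\Pi_y:=\diag(\ind[g(\cdot)=y])$, and let $\varphi$ be the unit Perron vector of $A$, with eigenvalue $\lambda$. The stationary output has the PMF $\lambda^{-n}\varphi^T\Pi_{y_0}A\Pi_{y_1}\cdots A\Pi_{y_n}\varphi$. It is unchanged if $A$ is replaced by $OAO^T$, where $O$ is any orthogonal matrix near $I$ that commutes with all $\Pi_y$.
\end{example}

\begin{example}[Unobserved Fields]\label{ex:extension}
Let $(B,\phi)$ be potentials as in Definition~\ref{def:lumping} on another alphabet. The lumping with potentials $A\otimes B$ and $\psi\otimes\phi$ and with function $(x,w)\mapsto g(x)$ describes $X$ together with an independent field that is never observed. We call it the \emph{extension} of $L$ by $(B,\phi)$. It has the same output as $L$ on every finite graph.
\end{example}

\begin{example}[Two Relabelings]\label{ex:two}
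Let $\cX=\{-1,0,1\}$, $\psi\equiv1$, $g(x)=|x|$, and $A(x,z)=\mathrm{e}^{\beta xz}$ with $\beta\ne0$. Changing the sign of $X_i$ at all sites with odd coordinate sum turns $\beta$ into $-\beta$ and leaves $Y$ unchanged. Thus, the two sublattices may be relabeled separately.
\end{example}

\section{Previous Work on Equivalence}\label{sec:related}

Ito, Amari, and Kobayashi~\cite{IAK} solved the equivalence problem for functions of Markov chains. Allman, Matias, and Rhodes~\cite{AMR} proved generic identifiability for various latent-variable models by tensor decomposition. For fields, \cite{PH,MV,GA} ask whether the Markov or Gibbs property survives a transformation, and they do not classify the models that produce a given output.

Closer to our problems are results on tensor networks, of which $Z_\cG(y)$ is an example. Moln\'ar et al.~\cite{Molnar} showed that \emph{normal} tensors that generate the same state on a large finite lattice are related by a change of basis. Normality is an injectivity assumption, and it fails if the hidden variables have a symmetry that acts trivially on the output. For arbitrary tensors, which can encode tilings, equality on all grids is undecidable~\cite{Scarpa}. Acuaviva et al.~\cite{Acuaviva} obtained a decidable classification by demanding equality on all contraction graphs. We keep the lattice fixed and allow hidden symmetries. The undecidability we find has a different source than tilings, and it disappears for $d\ge3$.

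Lov\'asz showed that homomorphism counts from all graphs determine a graph, or a twin-free weighted graph, up to isomorphism~\cite{Lovasz67,Lovasz06}. Man\v{c}inska and Roberson~\cite{MR} showed that counts from planar graphs determine it exactly up to quantum isomorphism, and Lemma~\ref{lem:CY} is the weighted form of their theorem. Building on Slofstra~\cite{Slofstra}, Atserias et al.~\cite{Atserias} showed that quantum isomorphism, in the commuting-operator sense used here, is undecidable. They also found non-isomorphic, quantum isomorphic graphs with 24 vertices.

These theorems supply the last step of our proofs. Our contribution is to extract the required counts from the distribution of $Y$ on a single lattice. For regions, we use interpolation by stretching and thickening edges, a standard tool in counting complexity~\cite{DG}. For stationary fields, we show that the law of $Y$ determines the effect of certain modifications of the hidden edges. The closure operation behind this resembles that of Weisfeiler and Leman~\cite{WL}. One auxiliary step derives a global Markov property from entropy, a connection studied in~\cite{GKS}.

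\section{Equivalence on Finite Regions}\label{sec:finite}

In view of Example~\ref{ex:two}, an isomorphism consists of one relabeling for each sublattice.

\begin{defin}\label{def:iso}
The lumpings $L$ and $L'$ are \emph{quantum isomorphic} if $|\cX|=|\cX'|$ and there are $\cX'\times\cX$ quantum permutations $U,V$ over a common algebra such that
\begin{equation}\label{eq:iso}
UA=A'V,
\end{equation}
and $U_{x'x}=V_{x'x}=0$ unless $g'(x')=g(x)$ and $\psi'(x')=\psi(x)$. They are \emph{isomorphic} if $U$ and $V$ can be chosen as permutation matrices. We write $L\cong_dL'$ for quantum isomorphism if $d=2$ and for isomorphism if $d\ge3$.
\end{defin}

An isomorphism is thus a pair of bijections $\sigma,\tau{:}\ \cX\to\cX'$ that preserve $g$ and $\psi$ and satisfy $A'(\sigma x,\tau z)=A(x,z)$. We call a finite graph or multigraph \emph{admissible} if it is bipartite and, in case $d=2$, also planar.

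\begin{prop}\label{prop:core}
The following are equivalent.
\begin{enumerate}
\item[(a)] $Z_S(y)=Z'_S(y)$ for all regions $S$ and all $y$.
\item[(b)] $Z_\cG(y)=Z'_\cG(y)$ for all admissible graphs $\cG$ and all $y$.
\item[(c)] $L\cong_dL'$.
\end{enumerate}
\end{prop}

Accounting for normalization gives the solution of Problem~\ref{prob:finite}.

\begin{thm}\label{thm:finite}
For any two lumpings, the following are equivalent.
\begin{enumerate}
\item[(a)] $L$ and $L'$ are equivalent on regions.
\item[(b)] $Y$ and $Y'$ have the same PMF on every admissible graph.
\item[(c)] $L$ and $L'$ have extensions that are isomorphic ($d\ge3$) or quantum isomorphic ($d=2$).
\end{enumerate}
In (c), one may extend $L$ by $(A',\psi')$ and $L'$ by $(A,\psi)$.
\end{thm}

\begin{example}[Full Rank is Needed]
Let $\cX=\{0,\dots,2d+1\}$, $\psi(x)=\binom{2d+1}{x}$, $g(x)=x\bmod2$, and $A(x,z)=1+xz$, which has rank two. The sum $\sum_x(-1)^x\psi(x)p(x)$ vanishes for polynomials $p$ of degree at most $2d$, but not for those of degree $2d+1$. Hence $Y$ consists of independent fair bits on every region, while on the star with $2d+1$ leaves the central bit is biased. Without invertibility, (a) therefore does not imply (b).
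\end{example}

\section{Equivalence of Stationary Fields}\label{sec:stationary}

To reduce Problem~\ref{prob:stationary} to Proposition~\ref{prop:core}, we must separate a region from its environment using only the law of $Y$. If an output symbol has a single preimage, we can condition on this symbol along the boundary. Otherwise, no observation determines a hidden variable, and we modify the edges instead.

We define the \emph{series} and \emph{parallel products} of two $\cX\times\cX$ matrices as
\begin{equation}\label{eq:products}
NA^{-1}M\quad\text{and}\quad\left(\frac{N(x,z)M(x,z)}{A(x,z)}\right)_{x,z}.
\end{equation}
Both have $A$ as their neutral element. As before, $\Pi_y=\diag(\ind[g(\cdot)=y])$.

\begin{defin}
The \emph{edge space} $\cE(L)$ is the smallest linear space that contains the blocks $\Pi_yA\Pi_z$, $y,z\in\cY$, and is closed under both products. The lumping is \emph{detachable} if $uu^T\in\cE(L)$ for some positive vector $u$.
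\end{defin}

\begin{prop}\label{prop:detach}
Let $g$ be non-constant and $\psi$ arbitrary. Then $L$ is detachable
\begin{itemize}
\item for the Potts potential $A(x,z)=\mathrm{e}^{\beta\ind[x=z]}$, $\beta\neq0$, and
\item for every $A$ outside a proper algebraic subset of the symmetric matrices.
\end{itemize}
\end{prop}

For two lumpings, let $\cE(L,L')$ be the smallest linear space of pairs $(N,N')$ that contains all $(\Pi_yA\Pi_z,\Pi'_yA'\Pi'_z)$ and is closed under both products, taken component-wise. Its two projections are $\cE(L)$ and $\cE(L')$, and it is closed under transposition. The next result is the main step. It equates expectations of functions of the \emph{hidden} fields, and it does not assume detachability.

\begin{prop}\label{prop:edges}
Let $X,X'$ be stationary Gibbs fields such that $g(X)$ and $g'(X')$ have the same law. If finitely many distinct edges $e=(i,j)$ are marked with pairs $(N_e,N'_e)\in\cE(L,L')$, then
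\begin{equation}\label{eq:edges}
\E\prod_{e}\frac{N_e(X_i,X_j)}{A(X_i,X_j)}=\E\prod_{e}\frac{N'_e(X'_i,X'_j)}{A'(X'_i,X'_j)}.
\end{equation}
\end{prop}

A mark replaces the potential $A$ on an edge by $N_e$. In particular, a mark of rank one removes the edge.

\begin{thm}\label{thm:stationary}
Suppose that
\begin{enumerate}
\item[(i)] some $y_*\in\cY$ has exactly one preimage under $g$ and exactly one under $g'$, or that
\item[(ii)] $L$ and $L'$ are both detachable.
\end{enumerate}
Then the following are equivalent.
\begin{enumerate}
\item[(a)] $L$ and $L'$ are stationarily equivalent.
\item[(b)] The stationary Gibbs fields of $L$ and of $L'$ produce the same set of output laws.
\item[(c)] $L$ and $L'$ have rescalings that are isomorphic ($d\ge3$) or quantum isomorphic ($d=2$).
\end{enumerate}
\end{thm}

The theorem assumes neither uniqueness nor mixing of the Gibbs fields.

We now show that the two cases really differ. Fix a rational $\epsilon>0$. For a simple graph $\cH$ on $\{1,\dots,n\}$ with adjacency matrix $B$, define $L_\cH$ on the alphabet $\{*,1,\dots,n\}$ by $\psi\equiv1$, $g(x)=\ind[x=*]$, and
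\begin{equation}\label{eq:LH}
A=J+\epsilon\begin{pmatrix}0&0\\0&I+\frac{1}{2n}B\end{pmatrix}.
\end{equation}
This matrix is positive definite and has entries in $[1,1+\epsilon]$. If $\epsilon$ is small in terms of $d$, the Gibbs field is unique by Dobrushin's condition~\cite[Ch.~8]{Georgii}.

\begin{cor}\label{cor:undecidable}
For graphs $\cH,\cH'$ on $\{1,\dots,n\}$, the lumpings $L_\cH$ and $L_{\cH'}$ are equivalent, in either of the two senses, iff the graphs are isomorphic ($d\ge3$) or quantum isomorphic ($d=2$). Moreover:
\begin{itemize}
\item There are two lumpings with 25 hidden symbols and binary output that are equivalent on $\Z^2$, but not on $\Z^3$.
\item For $d=2$, both equivalences are undecidable, even within the family~\eqref{eq:LH}.
\item For $d\ge3$ and rational potentials, equivalence on regions is decidable, and so is stationary equivalence under (i) or (ii).
\end{itemize}
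\end{cor}

\begin{remark}
By Example~\ref{ex:extension}, some hypothesis is needed in Theorem~\ref{thm:stationary}. We do not know whether rescalings, extensions, and $\cong_d$ together account for all stationary equivalences when both (i) and (ii) fail.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:core}}

Regions are admissible, so (b) implies (a). The following lemma leads from the lattice to all admissible multigraphs.

\begin{lem}\label{lem:interpolation}
Assume (a). For every admissible multigraph $\cG$ and all real functions $p_v$ on $\cY\times(0,\infty)$, the sum
\begin{equation}\label{eq:star}
\sum_x\prod_vp_v\big(g(x_v),\psi(x_v)\big)\prod_{\{v,w\}}A(x_v,x_w)
\end{equation}
is the same for $L$ and $L'$.
\end{lem}

\begin{IEEEproof}
The powers $t^{1-m}$, $m\ge0$, span all functions on the finite set of values of $\psi$ and $\psi'$. By linearity, we may therefore assume $p_v(y,t)=\ind[y=y_v]\,t^{1-m_v}$.

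\emph{Reducing the degrees.} Let $\Psi:=\diag(\psi)$, and call an edge that carries the matrix $\Psi^{-1}$ a \emph{link}. Replace each vertex $v$ by a path of links with one vertex for each edge at $v$ (in cyclic order if $d=2$, and a single vertex if $v$ is isolated). To one end of the path, attach by a link a corner of a ladder of links with $m_v$ squares. All new vertices carry $\psi$, the symbol $y_v$, and the side of $v$ in the bipartition.

The links force the variables replacing $v$ to agree. If there are $k$ such variables, there are $k-1+m_v$ links, so their total weight is $\psi^{1-m_v}$. Thus, \eqref{eq:star} is the value of a simple graph $\cG_1$ with degrees at most three, which is planar if $d=2$. Links join vertices on the same side, and ordinary edges join opposite sides.

\emph{Stretching.} Replace each edge $e$ of $\cG_1$ by a path of $n_e$ ordinary edges, and sum freely over its interior vertices. This puts the matrix $(A\Psi)^{n_e}\Psi^{-1}$ on $e$. The expression is defined for all integers $n_e$. It gives a link for $n_e=0$ and an ordinary edge for $n_e=1$.

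Let $\Delta(n)$ be the difference between the resulting values for $L$ and $L'$. Since $A\Psi$ is similar to an invertible symmetric matrix, $\Delta$ is, in each $n_e$, a linear combination of at most $r:=|\cX|+|\cX'|$ exponentials with nonzero real bases. Suppose that, for some $n^0$,
\begin{equation}\label{eq:vanish}
\Delta(n^0+2k)=0\quad\text{whenever all }k_e\in\{0,\dots,r-1\}.
\end{equation}
Applying Vandermonde's determinant in one variable at a time then gives $\Delta(n^0+2k)=0$ for all integer vectors $k$. It therefore suffices to establish~\eqref{eq:vanish} with $n^0_e$ even for links and odd for ordinary edges.

\emph{Embedding.} Draw $\cG_1$ in $\mathbb{R}^d$ without crossings, so that its edges are axis-parallel polygonal lines and its vertices have distinct first coordinates. This is possible because the degrees are at most three and $\cG_1$ is planar if $d=2$. Apply an increasing map to each coordinate so that
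\begin{itemize}
\item all vertices and bends have integer coordinates,
\item distinct values of a coordinate at these points differ by at least $4r+10$, and
\item the parity of each vertex's coordinate sum is its side.
\end{itemize}
The lattice points on the drawing form a region that is a subdivision of $\cG_1$. Its path lengths $n^0_e$ have the required parities.

In the middle of one segment of each edge $e$, replace two unit steps by a detour of $k_e$ steps sideways, two steps forward, and $k_e$ steps back. This adds $2k_e$ to the length and creates no other adjacencies. Summing (a) over the outputs at the interior vertices of the paths gives~\eqref{eq:vanish}.
\end{IEEEproof}

Under (a), a single vertex with $p_v\equiv1$ shows $|\cX|=|\cX'|$.

\emph{Case $d\ge3$.} Relabeling the two sides of $\cG$ by $\sigma$ and $\tau$ shows that (c) implies (b). Now assume (a). Parallel edges produce entry-wise powers of $A$. Hence, by polynomial interpolation, Lemma~\ref{lem:interpolation} remains true if each factor $A(x_v,x_w)$ is replaced by an arbitrary function of its value.

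Take the complete bipartite graph whose sides are two copies of $\cX$. At each vertex named $x$, put the indicator of the value $(g(x),\psi(x))$. On the edge from $x$ to $z$, put the indicator of the value $A(x,z)$. The sum for $L$ is positive, since we can assign to each vertex its name. So the sum for $L'$ has a nonzero term. This term gives maps $\sigma,\tau{:}\ \cX\to\cX'$ that preserve $g$ and $\psi$ and satisfy $A'(\sigma x,\tau z)=A(x,z)$. They are injective because $A$ has distinct rows and distinct columns. Hence they are bijective, and (c) holds.

\emph{Case $d=2$.} On $\cX\times\{0,1\}$, list the functions $\psi(x)$, $\ind[g(x)=y]$ for $y\in\cY$, $\ind[s=0]$, and $\ind[s=1]$, and let
\begin{equation*}
K\big((x,s),(z,t)\big):=A(x,z)\,\ind[s\ne t].
\end{equation*}
A quantum permutation as in Lemma~\ref{lem:CY} is a block-diagonal matrix $U\oplus V$ that has the zeros prescribed in Definition~\ref{def:iso} and satisfies $UA=A'V$ and $VA=A'U$. The second equation follows from the first by taking adjoints and using unitarity. Thus, (c) holds iff the alphabets have equal size and all planar instances have equal values.

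For admissible $\cG$, the number $Z_\cG(y)$ is the value of a planar instance, so (c) implies (b). Conversely, the value of a planar instance is a sum, over the proper two-colorings of its multigraph, of terms of the form~\eqref{eq:star}. So (a) implies (c) by Lemma~\ref{lem:interpolation}.\qed

\subsection{Proof of Theorem~\ref{thm:finite}}

An extension multiplies $Z_\cG(y)$ by a positive number that does not depend on $y$. Hence (c) implies (b) by Proposition~\ref{prop:core}, and (b) clearly implies (a). Statement (a) says that $Z_S(y)Z'_S=Z'_S(y)Z_S$ for all $S$ and $y$. This is condition (a) of Proposition~\ref{prop:core} for the extension of $L$ by $(A',\psi')$ and the extension of $L'$ by $(A,\psi)$, so (c) follows.\qed

\subsection{Proof of Proposition~\ref{prop:detach}}

For the Potts potential, write $A=J+tI$ with $t>-1$ and $t\ne0$, and let $q:=|\cX|$ and $q_z:=|g^{-1}(z)|$. For distinct $y,z$ in the image of $g$, the space $\cE(L)$ contains $\Pi_yA\Pi_z=\Pi_yJ\Pi_z$. Since $A^{-1}=t^{-1}(I-J/(t+q))$, the series product of this block with its transpose is
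\begin{equation*}
\frac{q_z(t+q-q_z)}{t(t+q)}\,\Pi_yJ\Pi_y .
\end{equation*}
The coefficient is nonzero. So $\cE(L)$ contains all blocks of $J$, and hence $J$.

For the second claim, let $P$ be a nonempty preimage under $g$ and $Q$ its complement. The matrix $N:=A_{PQ}(A^{-1})_{QQ}A_{QP}$, padded with zeros, lies in $\cE(L)$. For $z,w\in P$, the ratio $\rho(z,w):=N(z,w)/A(z,w)$ is a rational function of $A$. If $A_{PQ}=\delta J$ and the two diagonal blocks are fixed and invertible, then
\begin{equation*}
\lim_{\delta\to0}\delta^{-2}\rho(z,w)=\frac{\mathbf{1}^TA_{QQ}^{-1}\mathbf{1}}{A(z,w)}.
\end{equation*}
Hence, for $x\in P$ and $(z,w)\ne(x,x)$, the rational function $\rho(x,x)-\rho(z,w)$ is not identically zero.

Outside a proper algebraic set, all these differences and all entries of $A^{-1}$ are nonzero. Parallel products let us apply any polynomial to $\rho$ on $P\times P$, so every matrix unit $E_{xx}$ lies in $\cE(L)$. Since $E_{xx}A^{-1}E_{zz}=A^{-1}(x,z)E_{xz}$, the space contains all matrices.\qed

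\subsection{Proof of Proposition~\ref{prop:edges}}

Fix a coordinate direction. \emph{Layer} $n$ is the set of sites at which this coordinate equals $n$, and $\xi_n$ is the restriction of $X$ to it. A function is \emph{local} if it depends on finitely many sites. We write $\theta^nG$ for the function $G$ moved up by $n$ layers, and $i^-$ for the neighbor below $i$. For a matrix $P$, let
\begin{equation*}
[P]_i:=P(X_{i^-},X_i)/A(X_{i^-},X_i).
\end{equation*}

The plan is to pull the two factors of a product~\eqref{eq:products} apart by $n$ layers, and then to recover the case $n=0$ from the cases $n\ge1$. This requires three lemmas.

\begin{lem}\label{lem:push}
Let $S$ be a finite subset of layer $0$, let $R_i$, $i\in S$, be matrices, and let $G$ be a local function of layers $0,\dots,t$. There is a local function $\tilde G$ of layers $0,\dots,\max(t,1)$ such that, for every Gibbs field and all matrices $P_i$,
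\begin{equation}\label{eq:push}
\E\Big[\tilde G\prod_{i\in S}[P_i]_i\,\Big|\,X_{S^c}\Big]
=\E\Big[G\prod_{i\in S}[P_iR_i]_i\,\Big|\,X_{S^c}\Big].
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $w$ be the product of $\psi$ over $S$ and of $A$ over the edges meeting $S$, except for the edges $(i^-,i)$. The conditional PMF of $X_S$ is proportional to $w(x)\prod_iA(x_{i^-},x_i)$. Define
\begin{equation*}
\tilde G(x):=\frac1{w(x)}\sum_{z\in\cX^S}(wG)(z,x_{S^c})\prod_{i\in S}R_i(x_i,z_i).
\end{equation*}
On the left of~\eqref{eq:push}, the sum over $x_i$ then forms the matrix product $P_iR_i$.
\end{IEEEproof}

Choosing $P_i=A$ and $R_i=A^{-1}\diag(h_i)A$ for functions $h_i$ on $\cX$ gives
\begin{equation}\label{eq:push2}
\E[\tilde G\,|\,X_{S^c}]=\E\Big[G\prod_{i\in S}h_i(X_{i^-})\,\Big|\,X_{S^c}\Big].
\end{equation}

\begin{lem}\label{lem:layers}
For a stationary Gibbs field, $(\xi_n)$ is a reversible Markov chain, and its transition operator $T$ on $L^2$ is injective.
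\end{lem}

\begin{IEEEproof}
We first show that a Gibbs field is determined by the law of $(\xi_0,\xi_1)$. By~\eqref{eq:push2} and linearity, a local function of layers $s,\dots,t$ can be replaced by one of layers $s+1,\dots,\max(t,s+2)$ that has the same expectation under every Gibbs field. Repeating this removes all layers below $0$. The mirrored step then removes all layers above $1$.

Now construct a Markov chain $(\tilde\xi_n)$ in which $(\tilde\xi_{2n},\tilde\xi_{2n+1})$ and $(\tilde\xi_{2n},\tilde\xi_{2n-1})$ both have the law of $(\xi_0,\xi_1)$. The resulting field $\tilde X$ is invariant under $\Z^{d-1}\times2\Z$ and under reflection in layer $0$. Since $A$ is symmetric, the expected logarithm of the potentials per site is the same for $\tilde X$ and $X$.

Let $h$ denote the entropy per site of a $\Z^{d-1}$-stationary field. The Abramov--Rokhlin formula~\cite{WZ} states that $h(\eta,\zeta)-h(\zeta)=\lim|Q|^{-1}H(\eta_Q|\zeta)$ along growing cubes $Q$. It gives
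\begin{equation*}
h(\xi_0,\dots,\xi_n)\le h(\xi_0)+\sum_{k=1}^n\big(h(\xi_{k-1},\xi_k)-h(\xi_{k-1})\big),
\end{equation*}
with equality for a Markov chain. The right-hand side is the same for $X$ and $\tilde X$. Dividing by $n$ and taking the limit shows $\Phi(\tilde X)\ge\Phi(X)$. By Lemma~\ref{lem:VP}, $\tilde X$ is a Gibbs field, and by the first paragraph it has the law of $X$. Thus, $(\xi_n)$ is Markov and reversible, and $T$ is a self-adjoint contraction.

Finally, \eqref{eq:push2} with $G=1$ and the Markov property show that $T$ maps the function $\E[\tilde G|\xi_0]$ to $\prod_ih_i$. Hence the range of $T$ contains all local functions of a layer. A self-adjoint operator with dense range is injective.
\end{IEEEproof}

\begin{lem}\label{lem:collapse}
Let $X,X'$ be stationary Gibbs fields. Let $F,F'$ be local functions of their layers $\le0$, and let $G,G'$ be local functions of their layers $\ge0$. If $\E[F\,\theta^nG]=\E[F'\,\theta^nG']$ for all $n\ge1$, then this also holds for $n=0$.
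\end{lem}

\begin{IEEEproof}
By Lemma~\ref{lem:layers} and the spectral theorem, for $n\ge0$,
\begin{equation*}
\E[F\,\theta^nG]=\big\langle\E[F|\xi_0],T^n\E[G|\xi_0]\big\rangle=\int\lambda^n\,\mathrm{d}\kappa(\lambda),
\end{equation*}
where $\kappa$ is a finite signed measure on $[-1,1]$ with no atom at $0$. The same holds for the primed objects. The measures $\lambda\,\mathrm{d}\kappa$ and $\lambda\,\mathrm{d}\kappa'$ have the same moments, so they coincide. As there are no atoms at $0$, we get $\kappa=\kappa'$.
\end{IEEEproof}

We can now prove the proposition. Orient all edges in the positive coordinate directions. Let $\cS_1,\dots,\cS_d$ be linear spaces of pairs, each containing $(A,A')$. Call this tuple \emph{valid} if~\eqref{eq:edges} holds whenever the edges in direction $k$ are marked from $\cS_k$, for every $k$. The spans of the pairs of blocks form a valid tuple, because a block contributes the factor $\ind[Y_i=y,Y_j=z]$.

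We claim that a tuple remains valid if one space $\cS_k$ is enlarged to the span of its series products, or to the span of its parallel products. The spaces have finite dimension, so finitely many such steps lead to $\cE(L,L')$ in every direction. By multilinearity, it suffices to consider markings in which every mark in direction $k$ either belongs to $\cS_k$ or is a product of two of its elements. We describe the construction for $L$; the one for $L'$ is identical.

\emph{Series products.} Take layers along direction $k$, and call the edges between two consecutive layers a slab. We use induction on the number of slabs containing a mark outside $\cS_k$. By stationarity, let one of them lie between layers $-1$ and $0$. Write all its marks as $N_iA^{-1}M_i$ with factors from $\cS_k$, where $i$ runs over a finite subset $S$ of layer $0$.

Let $F$ be the product of $\prod_i[N_i]_i$ and the factors in~\eqref{eq:edges} of all edges within layers $\le-1$. Let $G$ be the product of the factors of all edges within layers $\ge0$. Take $\tilde G$ from Lemma~\ref{lem:push} with $R_i=A^{-1}M_i$. By~\eqref{eq:push} with $P_i=N_i$, the expectation in~\eqref{eq:edges} equals $\E[F\tilde G]$. For $n\ge1$, applying~\eqref{eq:push} in layer $n$ with $P_i=A$ gives
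\begin{equation*}
\E[F\,\theta^n\tilde G]=\E\Big[F\,\theta^n\Big(G\prod_{i\in S}[M_i]_i\Big)\Big].
\end{equation*}
Here the marks $N_i$ and $M_i$ lie in different slabs, so the induction hypothesis shows that this quantity is the same for $L$ and $L'$. Lemma~\ref{lem:collapse} extends the equality to $n=0$.

\emph{Parallel products.} Take layers along a direction other than $k$, which is possible since $d\ge2$. The edges in direction $k$ now lie within layers. We use induction on the number of layers in which such an edge has a mark outside $\cS_k$. Let layer $0$ be one of them, and write its marks in direction $k$ as parallel products of $N_e$ and $M_e$.

Let $G$ collect the factors of the $M_e$ and of all edges with an endpoint in layers $\ge1$. Let $F$ collect the factors of the $N_e$ and of all remaining edges. The expectation in~\eqref{eq:edges} is $\E[FG]$. For $n\ge1$, the function $F\,\theta^nG$ corresponds to a marking to which the induction hypothesis applies. Lemma~\ref{lem:collapse} again gives equality for $n=0$.\qed

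\subsection{Proof of Theorem~\ref{thm:stationary}}

Stationary Gibbs fields exist, so (b) implies (a).

\emph{(c) implies (b).} After rescaling, Proposition~\ref{prop:core} gives $Z_S(y)=Z'_S(y)$. Let $p_n,p'_n$ be the PMFs of the two hidden MRFs on the region $\Lambda_n$, and let $r_n$ be their common output PMF. Let $X$ be a stationary Gibbs field of $L$, and let $\mu_n$ and $\nu_n$ be the laws of $X_{\Lambda_n}$ and $Y_{\Lambda_n}$. Define $\rho_n(x'):=p'_n(x')\nu_n(y)/r_n(y)$, where $y=g'(x')$. Its output law is $\nu_n$, and the relative entropies satisfy
\begin{equation*}
D(\rho_n\|p'_n)=D(\nu_n\|r_n)\le D(\mu_n\|p_n)=O(n^{d-1}).
\end{equation*}
The inequality is data processing. The last bound holds because a boundary condition changes $p_n$ by a factor $\mathrm{e}^{O(n^{d-1})}$.

Tile $\Z^d$ with independent copies of $\rho_n$ and apply a uniformly random shift from $\Lambda_n$. The resulting stationary law has $\Phi'\ge n^{-d}\log Z'_{\Lambda_n}-O(1/n)$. By Lemma~\ref{lem:VP}, every weak limit point is a Gibbs field of $L'$. Its output has the law of $Y$, since $Y$ is stationary. Exchanging $L$ and $L'$ gives (b).

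\emph{(a) implies (c) under (i).} Let $*$ be the preimage of $y_*$. Rescale with $u(x)=A(x,*)/\sqrt{A(*,*)}$, and choose $c$ so that afterwards $A(\cdot,*)\equiv1$ and $\psi(*)=1$. The definition of a Gibbs field then gives
\begin{equation}\label{eq:singleton}
Z_S(y)=\frac{\Prob(Y_S=y,\ Y_{\partial S}\equiv y_*)}{\Prob(Y_{S\cup\partial S}\equiv y_*)}.
\end{equation}
The same holds for $L'$, and Proposition~\ref{prop:core} gives (c).

\emph{(a) implies (c) under (ii).} We first record the effect of marks of rank one. Suppose that all marks are positive and that every edge leaving a region $S$ is marked with $uu^T$, where $u$ is positive. Conditioning on $X_{S^c}$ shows that the left-hand side of~\eqref{eq:edges} equals
\begin{equation}\label{eq:cut}
c\sum_{x_S}\ \prod_{i\in S}\psi(x_i)u(x_i)^{b_i}\prod_{e=(i,j)\subset S}N_e(x_i,x_j).
\end{equation}
Here $b_i$ counts the edges from $i$ to $S^c$, unmarked edges have $N_e=A$, and $c>0$ does not depend on the marks inside $S$. We need one pair in $\cE(L,L')$ that has rank one in \emph{both} components.

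Let $(N,N')\in\cE(L,L')$. Applying Proposition~\ref{prop:edges} to its parallel powers on a single edge shows that the ratios $N/A$ and $N'/A'$, evaluated on this edge, have the same law. All pairs of symbols have positive probability. So $N$ is positive iff $N'$ is, and $N=0$ iff $N'=0$. Applying the latter to $N-N^T$ shows that $N$ is symmetric iff $N'$ is. By (ii), there are therefore pairs $(N,N')$ and $(M,M')$ of positive symmetric matrices with
\begin{equation*}
N=uu^T\quad\text{and}\quad M'=vv^T,
\end{equation*}
where $u$ and $v$ are positive. We show that $N'$ has rank one.

Let $C$ be the cycle of length $18$ that bounds the rectangle $[0,5]\times[0,4]$ in the plane of the first two coordinates. Let $e_1$ and $e_2$ be the middle edges of its long sides, so that each of the two arcs between them has eight edges. Naming pairs by their first component, we mark
\begin{itemize}
\item $e_1$ with $P$ and $e_2$ with $Q$, where $P,Q\in\{N,M\}$,
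\item the other edges of $C$ with $N$,
\item the edges leaving $C$ with $M$, and
\item all remaining edges that meet $\partial C$ with $N$.
\end{itemize}
Let $W(P,Q)$ be the common value of the two sides of~\eqref{eq:edges}.

For $L$, let $S_k$ consist of the endpoints of $e_k$ and their neighbors outside $C$. The sets $S_1$ and $S_2$ are disjoint and non-adjacent, and all edges leaving them carry $uu^T$. By~\eqref{eq:cut}, $W(P,Q)$ is a function of $P$ times a function of $Q$. Hence
\begin{equation}\label{eq:minor}
W(N,N)\,W(M,M)=W(N,M)\,W(M,N).
\end{equation}

For $L'$, all edges leaving $C$ carry $vv^T$. Put $\Gamma:=\diag(\psi'v^{2d-2})^{1/2}$, $K:=\Gamma N'\Gamma$, and $m:=\Gamma v$. Evaluating~\eqref{eq:minor} by~\eqref{eq:cut} with $S=C$ gives
\begin{equation*}
\tr(K^{18})\,(m^TK^8m)^2=(m^TK^{17}m)^2 .
\end{equation*}
Let $\lambda$ be the spectral radius of the symmetric matrix $K$. Then $|m^TK^{17}m|\le\lambda^9\,m^TK^8m$, and $m^TK^8m>0$ by positivity. Thus, $\tr(K^{18})\le\lambda^{18}$, which forces $K$ to have rank one. Therefore $N'=u'u'^T$ for a positive vector $u'$.

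Now let $S$ be any region, and mark the edges leaving it with $(N,N')$. Identity~\eqref{eq:edges} remains true if the indicator of the output $y$ on $S$ is inserted on both sides, because each factor $\ind[Y_i=y_i]$ can be absorbed into an edge at $i$ by a parallel product with $\Pi_{y_i}A$ or its transpose. Rescale $L$ by $u$ and $L'$ by $u'$, for now with constants one. Then~\eqref{eq:cut} yields
\begin{equation*}
c\,Z_S(y)=c'Z'_S(y).
\end{equation*}
If we omit the indicator and also mark the edges inside $S$ with $(N,N')$, we obtain, with the same $c$ and $c'$,
\begin{equation*}
c\Big(\sum_x\psi(x)\Big)^{|S|}=c'\Big(\sum_{x'}\psi'(x')\Big)^{|S|}
\end{equation*}
for the rescaled potentials. Dividing the two equations shows that $Z_S(y)=Z'_S(y)$ once $\psi$ and $\psi'$ are normalized to have sum one. Proposition~\ref{prop:core} gives (c).\qed

\subsection{Proof of Corollary~\ref{cor:undecidable}}

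The lumpings~\eqref{eq:LH} satisfy (i), with $A(\cdot,*)\equiv1$ and $\psi(*)=1$. In particular, $Z_S(1,\dots,1)=1$ and~\eqref{eq:singleton} holds without rescaling. Either equivalence therefore implies $Z_S(y)=Z'_S(y)$, and hence $L_\cH\cong_dL_{\cH'}$. The converse follows from Theorems~\ref{thm:finite} and~\ref{thm:stationary}.

A (quantum) isomorphism of the graphs, extended by $U_{**}=1$, gives one of the lumpings with $V=U$. Conversely, let $U,V$ be as in Definition~\ref{def:iso}. Both have the entry $1$ at $(*,*)$. Multiplying the $(x',z)$ entry of~\eqref{eq:iso} by $U_{x'x}$ from the left and by $V_{z'z}$ from the right gives
\begin{equation*}
\big(A(x,z)-A'(x',z')\big)\,U_{x'x}V_{z'z}=0 .
\end{equation*}
The value $1+\epsilon$ occurs exactly at the diagonal positions other than $(*,*)$. So $U_{x'x}V_{z'x}=0$ for $x\ne*$ and $x'\ne z'$. Since columns sum to one, we get $U_{x'x}=U_{x'x}V_{x'x}=V_{x'x}$. Thus, $U=V$. The restriction of $U$ to $\{1,\dots,n\}$ commutes with $I$ and $J$, so~\eqref{eq:iso} reduces to $UB=B'U$. This proves the first statement.

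The first two items now follow from the 24-vertex example and the undecidability theorem of~\cite{Atserias}. For the third, Theorem~\ref{thm:finite} reduces equivalence on regions to checking finitely many pairs of bijections. For $d\ge3$, condition (c) of Theorem~\ref{thm:stationary} is an existential sentence over the reals in the parameters of~\eqref{eq:rescale}, which is decidable by Tarski's theorem.\qed

\end{document}
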